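# How Fast Can an Average Learn? Minimax Exponents for the Kernel Mean Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel mean classifier

$$f(x)=\frac1N\sum_{i=1}^N y_iK(x_i,x)$$

has no trained weights, so its accuracy rests on the choice of kernel. We determine what the best kernel can achieve. The kernel is chosen independently of the data, possibly at random, and the worst case is taken over linearly separated distributions on unit spheres of all dimensions.

Suppose a unit vector $w$ has $\langle w,x\rangle\le0$ on negative instances and $\langle w,x\rangle\ge\rho$ on positive ones, where $0<\rho<1$. The minimax risk is then $N^{-\rho^2+o(1)}$ at any fixed confidence of at least 99%. In expectation it is $N^{-\bar\rho^2+o(1)}$, where $\bar\rho=\rho/(1+\sqrt{1-\rho^2})$. For the usual two-sided margin $\gamma$, the two exponents are $4\gamma^2+O(\gamma^3)$ and $\gamma^2+O(\gamma^3)$. The lower bounds allow signed, unbounded and asymmetric similarities. One random positive semidefinite kernel attains both upper bounds.

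## 1 Basic Notation

Let $X_d$ be the unit sphere of $\mathbb R^d$, $d\ge2$, and write $\hat z=z/\|z\|$. The standard normal density is $\varphi$ and its upper tail is $\bar\Phi$. For $v\ge0$,

$$\frac{\varphi(v)}{1+v}\le\bar\Phi(v)\le\frac12e^{-v^2/2}.\tag{1}$$

The sample size is $N$, and $H=\sum_{j=1}^N1/j$. Positive constants $c,C$ may change between appearances. They may depend on margins and confidence levels, but never on $N$, the dimension, the kernel or the distribution. Terms $o(1)$ refer to $N\to\infty$.

## 2 Mean Classifiers

A *similarity* is any measurable function $K:X_d\times X_d\to\mathbb R$. A *kernel* is a symmetric positive semidefinite similarity. A sample $S\sim P^N$ with labels in $\{-1,1\}$ gives the mean classifier

$$f_{K,S}(x)=\frac1N\sum_{(x',y')\in S}y'K(x',x).$$

We predict with its sign and break ties by a fair coin. Write $\mathcal R(P,f)$ for the resulting misclassification risk.

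Van Rooyen and Menon [11] advocate this classifier, bound its linear loss, and sparsify it by herding. They stress that the feature map must be chosen well. We ask how much any choice can deliver.

For $-1<t_-<t_+<1$, let $\mathcal P_d(t_-,t_+)$ consist of the distributions on $X_d\times\{-1,1\}$ for which some unit vector $w$ satisfies, almost surely,

$$\langle w,x\rangle\le t_-\ \text{ if }y=-1,\qquad \langle w,x\rangle\ge t_+\ \text{ if }y=1.$$

We call $(0,\rho)$ a *one-sided* margin and $(-\gamma,\gamma)$ a *two-sided* margin.

A *random similarity* is jointly measurable and independent of $S$. Its law may depend on $d$, $N$, the margin and the confidence level, but not on $P$. Deterministic similarities are a special case. Define

$$\mathcal E_N=\sup_d\,\inf_K\,\sup_P\ \mathbb E\,\mathcal R(P,f_{K,S}),$$

$$\mathcal Q_{N,\delta}=\sup_d\,\inf_K\,\sup_P\ \inf\{\epsilon:\Pr(\mathcal R(P,f_{K,S})>\epsilon)\le\delta\}.$$

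Here $K$ ranges over random similarities and $P$ over $\mathcal P_d(t_-,t_+)$. Probabilities and expectations are over both $K$ and $S$.

## 3 How Good Can the Mean Be?

Our upper bounds depend on the margin through

$$\Delta=\operatorname{artanh}t_+-\operatorname{artanh}t_-.$$

**Theorem 1** (Upper Bound). *For every $d$ and $N$ there is a random kernel $K$, with values in $[0,1]$ and $K(x,x)=1$, that has the following property. For all $-1<t_-<t_+<1$ and $\delta\in(0,1)$, if $N\ge N_0(t_\pm,\delta)$, then every $P\in\mathcal P_d(t_-,t_+)$ satisfies*

$$\mathbb E\,\mathcal R(P,f_{K,S})\le CN^{-\tanh^2(\Delta/2)}\log N,$$

*and, with probability at least $1-\delta$,*

$$\mathcal R(P,f_{K,S})\le N^{-\tanh^2\Delta}\,e^{C\sqrt{\log N}}.$$

For a one-sided margin, $\tanh\Delta=\rho$ and

$$\tanh(\Delta/2)=\bar\rho:=\frac{\rho}{1+\sqrt{1-\rho^2}}.$$

In this case neither exponent can be improved.

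**Theorem 2** (Lower Bound for Every Similarity). *Let $0<\rho<1$, $N\ge N_0(\rho)$ and $d\ge d_0(N,\rho)$. For every random similarity $K$ there is a $P\in\mathcal P_d(0,\rho)$ with*

$$\mathbb E\,\mathcal R(P,f_{K,S})\ge\frac{c\,N^{-\bar\rho^2}}{\log^{5/2}N}.$$

*There is also a $P\in\mathcal P_d(0,\rho)$ for which, with probability greater than $1/100$,*

$$\mathcal R(P,f_{K,S})\ge\frac{c\,N^{-\rho^2}}{\log^3N}.$$

**Corollary 1** (Exact Exponents). *For every one-sided margin $\rho\in(0,1)$ and every fixed $\delta\in(0,1/100]$,*

$$\mathcal E_N=N^{-\bar\rho^2+o(1)},\qquad\mathcal Q_{N,\delta}=N^{-\rho^2+o(1)}.$$

*The same holds when the infimum is restricted to random kernels with $K(x,x)=1$.*

Sections 4 and 5 give the two constructions. The proofs are in the additional material.

### 3.1 Two-Sided Margins

**Corollary 2** (Sharp Leading Constants). *For a two-sided margin $\gamma\in(0,1/3)$, put $\rho=2\gamma/(1-\gamma)$. For fixed $\delta\in(0,1/100]$,*

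$$N^{-\bar\rho^2-o(1)}\le\mathcal E_N\le N^{-\gamma^2+o(1)},$$

$$N^{-4\gamma^2/(1-\gamma)^2-o(1)}\le\mathcal Q_{N,\delta}\le N^{-4\gamma^2/(1+\gamma^2)^2+o(1)}.$$

*As $\gamma\to0$, both exponents in the first line are $\gamma^2+O(\gamma^3)$, and both in the second are $4\gamma^2+O(\gamma^3)$.*

*Proof.* The upper bounds are theorem 1 with $\Delta=2\operatorname{artanh}\gamma$. For the lower bounds, replace $x$ by $(\sqrt\gamma,\sqrt{1-\gamma}\,x)$ and $w$ by $(-\sqrt\gamma,\sqrt{1-\gamma}\,w)$. Their inner product is $-\gamma+(1-\gamma)\langle w,x\rangle$. This embeds $\mathcal P_d(0,\rho)$ in $\mathcal P_{d+1}(-\gamma,\gamma)$, so theorem 2 applies. ∎

### 3.2 Relation to the SVM and to Herding

With two-sided margin $\gamma$, the hard margin SVM has expected risk $O(1/(\gamma^2N))$ [12]. The margin enters that bound as a constant factor, but for the mean classifier it enters the exponent. At $\gamma=0.1$, the best exponent for the expected risk of the mean lies between $0.010$ and $0.013$.

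Theorem 5 of [11] bounds the risk of a herded approximation by the margin risk of the mean. Margin risk at a positive margin is at least misclassification risk. Theorem 2 therefore limits that guarantee for every kernel and every herding tolerance.

### 3.3 Extension to Multiple Kernels

Section 3.5 of [11] selects one mean classifier from a finite list. For small margins, a short list multiplies the exponent of the expected risk by about four.

**Theorem 3** (Selecting a Kernel).

*(a) Take $\lceil\log_2N\rceil$ independent copies of the kernel of theorem 1. Form their mean classifiers on half of the sample, and select one with fewest mistakes on the other half. Its expected risk is at most $N^{-\tanh^2\Delta+o(1)}$, uniformly over $d$ and $\mathcal P_d(t_-,t_+)$.*

*(b) Let $0<\rho<1$, $\alpha>\rho^2$ and $k=N^{o(1)}$. For all large $N$, all $d$ sufficiently large given $N$, and any random list of nonnegative similarities $K_1,\dots,K_k$, some $P\in\mathcal P_d(0,\rho)$ has*

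$$\mathbb E\min_{i\le k}\mathcal R(P,f_{K_i,S})\ge N^{-\alpha}.$$

Thus $\rho^2$ is the best exponent for subpolynomial lists of nonnegative kernels under a one-sided margin. Part (b) covers every selection rule, including the largest-norm rule of [11].

### 3.4 Comparisons with Previous Work

Averaging learns halfspaces through the origin under the uniform distribution [10]. Balcan, Blum and Srebro [3] show that it learns when most points are appreciably more similar, on average, to their own class. Long and Servedio [6] give a large margin distribution on which the mean with the *linear* kernel has risk $1/2$. Their example leaves open what another kernel could do.

The closest general lower bound we know is due to Dagan and Feldman [5]. For every fixed $r\in(0,1)$, they show that non-adaptive statistical query learning at margin $\gamma$ needs $\exp(c\gamma^{-2r/5})$ queries or inverse tolerance. Their model allows many averages, but each is bounded and perturbed. Ours has one exact empirical average per prediction, with arbitrary range, and so includes nearest neighbour rules. We know of no earlier determination of the optimal exponents over all kernels.

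Several ingredients have precedents. Random projection is a standard route to dimension-free learning with a margin [2]. Gaussian caps are used in near neighbour search, where the reciprocal of $\tanh^2\Delta$ occurs as a space exponent at approximation ratio $e^\Delta$ [1]. Noise stability underlies lower bounds for hashing [8]. Polianskii and Pokorny [9] classify using Voronoi neighbours found along random rays, which is closely related to the rule below.

## 4 An Optimal Kernel

Draw a $2\times d$ matrix $G$ of independent standard normals. For $x\ne x'$ put

$$s(x,x')=\frac{|\det(Gx,Gx')|}{1-\langle x,x'\rangle}.\tag{2}$$

We will make the mean classifier predict the label of the training point most similar to $x$ under $s$.

Round each instance to a finite $1/N$-net of $X_d$. Rank the unordered pairs of distinct net points $1,2,\dots$ in decreasing order of $s$, breaking ties in a fixed way. On the net, set

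$$K(x,x)=1,\qquad K(x,x')=(N+1)^{-\operatorname{rank}\{x,x'\}},\tag{3}$$

and extend $K$ to $X_d$ by rounding.

This matrix is symmetric, and its off-diagonal row sums are at most $1/N$. It is therefore positive semidefinite. Entries in one row differ by factors of at least $N+1$. Hence, if rounding does not merge the classes, the most similar rounded training point outvotes all the others.

The determinant in (2) gives each $x$ its own Gaussian direction tangent to the sphere. The component along $w$ of every one of these directions is bounded by the single number $\|Gw\|$. This common bound produces the larger exponent at fixed confidence.

## 5 A Hard Distribution

We first work in $\mathbb R^{d-1}$, with standard Gaussian measure $U$. Draw $V\sim U$ and let

$$R_V=\mathcal N(\rho V,(1-\rho^2)I).$$

Our distribution has a *background* of mass $p$, with law $U$ and label $-1$. The remaining mass is a *cluster*, all of which has one uniformly random label $\eta$.

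Draw $z_1,z_1',\dots,z_N,z_N'$ independently from $R_V$, and $\lambda_1,\dots,\lambda_N$ independently and uniformly from $[0,1]$. A fair coin chooses the law of the cluster to be either

$$\delta_{z_1}\qquad\text{or}\qquad\sum_{j=1}^N\frac1{jH}\Big(\lambda_j\delta_{z_j}+(1-\lambda_j)\delta_{z_j'}\Big).\tag{4}$$

Averaging $R_V$ over $V$ gives $U$, so a background test point cannot reliably give the cluster low similarity. A signed similarity might instead cancel the cluster's votes against each other. The random weights in (4) prevent this, at a logarithmic cost.

**Lemma 1** (Error on the Background). *Let $1/N\le p\le1/(64H^2)$, $a=\sqrt{2\log(8pN)}$ and $b\in\mathbb R$. For every similarity on $\mathbb R^{d-1}$, the probability of misclassifying a fresh background point, averaged over the construction and the sample, is at least*

$$\frac1{40}\min\left\{\bar\Phi(b),\ \frac1{128pH^2}\,\bar\Phi\!\left(\frac{\rho a-b}{\sqrt{1-\rho^2}}\right)\right\}.$$

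The two parts of theorem 2 come from two choices of $(p,b)$.

## 6 Concluding Remarks

For one-sided margins we have found the exact minimax exponents of the mean classifier over all data-independent similarities. For two-sided margins we have found their leading terms, and the exact values remain open. We also do not know whether theorem 3(b) holds for signed similarities. Our lower bounds do not address fitted offsets, or kernels built from the data other than by selection from a list.

## 7 Additional Material

### 7.1 Counting Neighbours Across the Margin

Let $T\subset X_d$ have between $2$ and $n$ points, labelled consistently with $w$ and $t_\pm$. Let $\mu$ be the measure on pairs $(x,\xi)$, with $x\in T$ and $\xi\in x^\perp$, that gives each $x^\perp$ its standard Gaussian measure. Its total mass is at most $n$. Define

$$a(x,\xi)=\max_{x'\in T\setminus\{x\}}\frac{\langle\xi,x'\rangle}{1-\langle x,x'\rangle}.\tag{5}$$

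The ratio is the inner product of $\xi$ with the stereographic projection of $x'$ from $x$. That projection is injective, so the maximizer $x'$ is unique almost everywhere. Call $(x,\xi)$ *crossing* if $x$ and $x'$ have different labels.

Put $g=\xi+ax$ and $\xi'=g-ax'$.

**Lemma 2** (Reflection). *The map $(x,\xi)\mapsto(x',\xi')$ is, almost everywhere, an involution that preserves $\mu$, $a$ and $g$.*

*Proof.* By (5), $\langle g,x\rangle=\langle g,x'\rangle=a$, and $\langle g,x''\rangle<a$ for every other $x''\in T$. These conditions are symmetric in $x$ and $x'$. Hence $\xi'\perp x'$, and the maximum in (5) for $(x',\xi')$ equals $a$ and is attained only at $x$.

The orthogonal reflection exchanging $x$ and $x'$ fixes $g$, so it sends $\xi$ to $\xi'$. For each fixed $x,x'$, the map is thus the restriction of a linear isometry from $x^\perp$ to $x'^\perp$. ∎

Write

$$t=\langle w,x\rangle,\qquad t'=\langle w,x'\rangle,\qquad h=\langle w,g\rangle,\qquad q=a^2-h^2.$$

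**Lemma 3** (Few Pairs Have Small $q$). *For $M\ge1$ and $q_0\in\mathbb R$,*

$$\mu(|a|\le M,\ |h|\le M,\ q\le q_0)\le49M^2e^{q_0/2}.$$

*Proof.* For each $x\in T$, a standard Gaussian vector in $\mathbb R^d$ decomposes as $\xi+vx$, with $\xi$ and $v$ independent and standard. If $v>a(x,\xi)$, then $x$ is the unique point of $T$ having the largest inner product with this vector. These events are disjoint for different $x$. So for every measurable $F\ge0$,

$$\int\int_a^\infty F\big(h+(v-a)t\big)\,\varphi(v)\,dv\,d\mu\le\int_{\mathbb R}F\varphi.$$

Take $F=\mathbf 1_{[-2M,2M]}/\varphi$, which makes the right side $4M$. On the set in the statement, restrict to $a\le v\le a+1/M$ and put $h_v=h+(v-a)t$. Then

$$|h_v|\le2M,\qquad v^2\le a^2+3,\qquad h_v^2\ge h^2-2.$$

The inner integral is therefore at least $M^{-1}e^{-(q_0+5)/2}$. Finally, $4e^{5/2}<49$. ∎

**Lemma 4** (Crossing Pairs). *For fixed $b_0>0$ and all large $n$,*

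$$\mu(\text{crossing})\le C\,n^{1-\tanh^2(\Delta/2)}\log n,$$

$$\mu(\text{crossing},\ |\langle w,\xi\rangle|\le b_0)\le n^{1-\tanh^2\Delta}\,e^{C\sqrt{\log n}}.$$

*The constants depend only on $b_0$ and $t_\pm$, and are locally uniform in $t_\pm$.*

*Proof.* Let $\ell=\sqrt{2\log n}$. By (1) and lemma 2, both $|\langle w,\xi\rangle|$ and $|\langle w,\xi'\rangle|$ are at most $\ell$ outside a set of measure at most $2$. We have

$$\langle w,\xi'-\xi\rangle=a(t-t'),\qquad h=\langle w,\xi\rangle+at.$$

So the remaining crossing pairs satisfy $|a|,|h|\le4\ell/(t_+-t_-)$.

For $D\in(0,\Delta]$, put $q_0=2\log n/\cosh^2D$. Lemma 3 gives

$$\mu(\text{crossing},\ q\le q_0)\le C\,n^{1-\tanh^2D}\log n.\tag{6}$$

Now suppose $q>q_0$, so that $|h|<|a|$. Then $|t|<1$, since $x=\pm w$ would force $|h|=|a|$. Likewise $|t'|<1$. Put

$$\psi=\operatorname{artanh}(h/a),\qquad\zeta=\frac{\langle w,\xi\rangle}{\sqrt{1-t^2}}.$$

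From $(a,h)=\pm\sqrt q\,(\cosh\psi,\sinh\psi)$ and $\langle w,\xi\rangle=h-at$, we obtain

$$|\zeta|=\sqrt q\,\sinh|\psi-\operatorname{artanh}t|.$$

For each $x\ne\pm w$, the variable $\zeta$ is standard normal on $x^\perp$. Therefore

$$\mu(q>q_0,\ |\psi-\operatorname{artanh}t|\ge D)\le ne^{-(q_0/2)\sinh^2D}=n^{1-\tanh^2D}.\tag{7}$$

By lemma 2, (7) also holds with $t'$ in place of $t$.

A crossing pair has $|\operatorname{artanh}t-\operatorname{artanh}t'|\ge\Delta$. One of these two numbers is thus at distance at least $\Delta/2$ from $\psi$. Taking $D=\Delta/2$ in (6) and (7) proves the first claim.

For the second, suppose also that $|\langle w,\xi\rangle|\le b_0$. Then

$$|h/a-t|\le\frac{b_0}{\sqrt{q_0}}\le\frac{b_0\cosh\Delta}{\ell}.$$

If $x$ is positive, it follows that $\psi\ge\operatorname{artanh}t_+-C/\ell$. If $x$ is negative, then $\psi\le\operatorname{artanh}t_-+C/\ell$. Here $C$ does not depend on $D$. In both cases a crossing pair has

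$$|\psi-\operatorname{artanh}t'|\ge\Delta-C/\ell.$$

Apply (6), and (7) for $t'$, with $D=\Delta-C/\ell$. Since $\tanh^2$ is Lipschitz, the second claim follows. ∎

### 7.2 Proof of Theorem 1

Use the kernel (3). Rounding moves the thresholds by at most $1/N$ and changes $\Delta$ by $O(1/N)$. This affects the claimed bounds only by constant factors, so we may assume that $P$ is supported on the net.

Let $J$ be rotation of $\mathbb R^2$ by a right angle, and define

$$\xi_x=G^\top\frac{JGx}{\|Gx\|}.$$

Then $\xi_x\perp x$. The restriction of $G$ to $x^\perp$ is independent of $Gx$, so $\xi_x$ is standard Gaussian on $x^\perp$. Moreover,

$$|\langle w,\xi_x\rangle|\le\|Gw\|,\qquad s(x,x')=\|Gx\|\,\frac{|\langle\xi_x,x'\rangle|}{1-\langle x,x'\rangle}.$$

Any maximizer of $s(x,\cdot)$ thus attains the maximum in (5) for $\xi_x$ or for $-\xi_x$.

Draw $n=N+1$ examples, let $T$ be the set of their instances, and classify each example using the other $N$. A repeated instance is classified correctly. A mistake at any other instance $x$ implies, almost surely, that $(x,\xi_x)$ or $(x,-\xi_x)$ is crossing. By exchangeability, for $b_0\in(0,\infty]$,

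$$\mathbb E\big[\mathcal R(P,f_{K,S})\,\mathbf 1\{\|Gw\|\le b_0\}\big]\le\frac2n\,\mathbb E_T\,\mu(\text{crossing},\ |\langle w,\xi\rangle|\le b_0),$$

where the measure on the right is taken to be zero if $|T|=1$.

With $b_0=\infty$, lemma 4 gives the bound on the expected risk. With $b_0=\sqrt{2\log(2/\delta)}$, we have $\Pr(\|Gw\|>b_0)=\delta/2$. The second part of lemma 4 and Markov's inequality then give the high probability bound. ∎

### 7.3 Two Lemmas on Gaussian Measure

Let $V\sim U$ and, given $V$, let $W\sim R_V$. Borell's noise stability theorem [4], in its two-set form (see [7]), states that if $U(A)=\bar\Phi(a_1)$ and $U(B)=\bar\Phi(b_1)$, then

$$\Pr(W\in A,\ V\in B)\le\Pr(W_1\ge a_1,\ V_1\ge b_1).$$

**Lemma 5.** *If $a\ge0$, $U(A)=u\ge e^{-a^2/2}$ and $U(B)\le\bar\Phi(b)$, then*

$$\mathbb E\big[R_V(A)\,\mathbf 1\{V\notin B\}\big]\ge\frac u2\,\bar\Phi\!\left(\frac{\rho a-b}{\sqrt{1-\rho^2}}\right).$$

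*Proof.* By Borell's theorem, the left side is at least $\Pr(W_1\ge a_1,\ V_1<b)$. By (1), $\Pr(a_1\le W_1\le a)\ge u/2$. Given $W_1$, the variable $V_1$ is normal with mean $\rho W_1$ and variance $1-\rho^2$. When $W_1\le a$, it is below $b$ with probability at least the stated tail. ∎

**Lemma 6** (A Dominant Level Set). *Let $\kappa:\mathbb R^{d-1}\to\mathbb R$ be measurable and $0<u_0<1$. Let $\theta_0$ be the least $v\ge0$ with $U(|\kappa|>v)\le u_0$. If $\theta_0>0$, there is a $\theta>0$ such that $A=\{|\kappa|\ge\theta\}$ has measure $u\ge u_0$ and*

$$\mathbb E_U\min(|\kappa|,\theta_0)\le\theta u\,\big(1+\log(1/u_0)\big).$$

*Proof.* By minimality, $U(|\kappa|\ge\theta_0)\ge u_0$. The function $v\mapsto vU(|\kappa|\ge v)$ is upper semicontinuous, so it has a maximizer $\theta$ on $[0,\theta_0]$. Then $u\ge u_0$, and $m=\theta u$ lies in $[\theta_0u_0,\theta_0]$. The expectation is at most

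$$\int_0^{\theta_0}\min(1,m/v)\,dv=m\big(1+\log(\theta_0/m)\big).\qquad∎$$

### 7.4 Proof of Lemma 1

The test point $x$ is independent of the construction and the sample. Fix it and put $\kappa=K(\cdot,x)$. Then

$$Nf_{K,S}(x)=-Z_1+\eta Z_2,$$

where $Z_1$ and $Z_2$ sum $\kappa$ over the sampled background and cluster points respectively. The pair $(Z_1,Z_2)$ is independent of $\eta$. On the event

$$E=\{|Z_2|>|Z_1|\}\cup\{Z_1=0\},$$

the conditional probability of a mistake is therefore $1/2$.

Apply lemma 6 with $u_0=1/(8pN)$. Let $\bar Z$ sum $\min(|\kappa|,\theta_0)$ over the sampled background points. A union bound gives

$$\Pr(|Z_1|>\bar Z)\le Npu_0=1/8.\tag{8}$$

If $\theta_0=0$, then $\Pr(E)\ge7/8$ and we are done. Otherwise take $\theta,A,u$ from the lemma. Since $1+\log(1/u_0)\le H$, we have $\mathbb E_U\min(|\kappa|,\theta_0)\le\theta uH$.

Put $r=64puH^2$, which lies in $[1/N,1]$. We claim that

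$$\Pr(E\mid V)\ge\frac1{20}\min\{1,R_V(A)/r\}.\tag{9}$$

*Case 1: $R_V(|\kappa|\ge\theta/2)\ge1/2$.* With probability at least $1/4$, the cluster is the single atom $z_1$ and $|\kappa(z_1)|\ge\theta/2$. Condition on this.

By Markov's inequality, more than half of the sample is background with probability at most $2p\le1/8$. Likewise $\bar Z\ge N\theta/4$ with probability at most $4puH\le1/8$. Outside these events and the event in (8), we have $|Z_2|\ge N\theta/4>|Z_1|$. So $\Pr(E\mid V)\ge1/8$.

*Case 2: $R_V(|\kappa|\ge\theta/2)<1/2$.* Call $j$ *good* if $z_j\in A$ and $|\kappa(z_j')|<\theta/2$. Indices are independently good, each with probability at least $R_V(A)/2$. As $\lfloor1/r\rfloor\ge1/(2r)$, a good $j\le1/r$ exists with probability at least

$$1-e^{-R_V(A)/(4r)}\ge\tfrac15\min\{1,R_V(A)/r\}.$$

Condition on atoms for which this happens, and on the coin choosing the second law in (4). Let $j$ be the first good index. Its pair has total mass

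$$p_j=\frac{1-p}{jH}\ge32puH.$$

Let $n_j$ be the number of sample points drawn from this pair. Condition further on the component (background or pair) of every draw, and on the values of all draws outside pair $j$. The variable $\lambda_j$ is still uniform, and

$$\int_0^1\binom{n_j}{i}\lambda^i(1-\lambda)^{n_j-i}\,d\lambda=\frac1{n_j+1}\qquad(0\le i\le n_j).$$

So the number of copies of $z_j$ is uniform on $\{0,\dots,n_j\}$. Thus $Z_2$ is uniform on an arithmetic progression with $n_j+1$ terms and spacing at least $\theta/2$. At most $1+4\bar Z/\theta$ of its terms lie in $[-\bar Z,\bar Z]$.

We now undo the last conditioning. Recall that $\mathbb E[1/(\mathrm{Bin}(m,p_j)+1)]\le1/((m+1)p_j)$. Given that one specified draw is background, $n_j$ has law $\mathrm{Bin}(N-1,p_j)$. Summing over the draws that contribute to $\bar Z$ gives

$$\Pr(|Z_2|\le\bar Z)\le\mathbb E\,\frac{1+4\bar Z/\theta}{n_j+1}\le\frac1{Np_j}+\frac{4puH}{p_j}\le\frac14+\frac18.$$

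Together with (8), this shows that $E$ has conditional probability at least $1/2$. Multiplying by the probabilities of the coin and of a good index proves (9).

Finally, let $B=\{v:R_v(A)>r\}$. Then

$$\mathbb E\min\{1,R_V(A)/r\}=U(B)+\frac1r\,\mathbb E\big[R_V(A)\mathbf 1\{V\notin B\}\big].$$

Either $U(B)>\bar\Phi(b)$, or lemma 5 applies, because $u\ge u_0=e^{-a^2/2}$. Since $u/(2r)=1/(128pH^2)$, the lemma follows. ∎

### 7.5 Proof of Theorem 2

We first bound the risk in the Gaussian model. Lemma 1 holds for each realization of a random similarity. The risk is at least $p$ times the error rate on the background.

*Expected risk.* Take $p=1/(128H^2)$ and $b=\bar\rho a$. Since $\rho-\bar\rho=\bar\rho\sqrt{1-\rho^2}$, the two terms in lemma 1 are equal. By (1), the expected risk is at least

$$\frac p{40}\,\bar\Phi\big(\bar\rho\sqrt{2\log N}\big)\ge\frac{cN^{-\bar\rho^2}}{\log^{5/2}N}.$$

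*Fixed confidence.* Take $p=N^{-\rho^2}/H^3$ and $b=0$. For large $N$ this is admissible, and $a^2\le2(1-\rho^2)\log N$. Hence

$$\bar\Phi\!\left(\frac{\rho a}{\sqrt{1-\rho^2}}\right)\ge\frac{cN^{-\rho^2}}{\sqrt{\log N}}\ge64pH^2.$$

The error rate on the background therefore has expectation at least $1/80$. It lies in $[0,1]$, so it is at least $1/800$ with probability at least $9/800>1/100$. On that event the risk is at least $p/800$.

*Transfer to the sphere.* Fix $N$. The bound in lemma 1 is continuous in $\rho$ and independent of $d$. We may therefore run the construction with a slightly larger correlation $\rho'>\rho$, at an arbitrarily small loss. Choose $\beta>0$ with $(1-\beta)\rho'-\beta>\rho$, and map

$$z\mapsto x=(\sqrt\beta,\sqrt{1-\beta}\,\hat z)\in X_d.$$

A similarity on $X_d$ pulls back along this map, so the bounds above apply to it.

If $\eta=-1$, all labels are negative and $w=(-1,0)$ satisfies the margin condition. If $\eta=1$, take $w=(-\sqrt\beta,\sqrt{1-\beta}\,\hat V)$. As $d\to\infty$, the law of large numbers gives

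$$\langle w,x\rangle\to-\beta<0\ \text{ on the background},\qquad\langle w,x\rangle\to(1-\beta)\rho'-\beta>\rho\ \text{ on the cluster},$$

in probability. The expected mass $\tau_d$ of examples violating the margin condition thus tends to zero.

Condition each distribution on the examples that satisfy the margin condition. If these have mass zero, use any fixed member of $\mathcal P_d(0,\rho)$ instead. The expected change in total variation is at most $\tau_d$. The old and new samples can be coupled to agree except with probability $N\tau_d$. When they agree, the risks differ by at most the total variation distance.

For large $d$, both bounds therefore persist with smaller constants, uniformly in $K$, and the probability in the second remains above $1/100$. We now have a random member of $\mathcal P_d(0,\rho)$, independent of $K$. For each of the two bounds, some realization is at least as bad as the average. ∎

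### 7.6 Proof of Theorem 3

*(a)* Let $S$ be the training half. Apply theorem 1 to it with $\delta=1/2$, and let $\epsilon=N^{-\tanh^2\Delta+o(1)}$. The copies share $S$, so we also need to control the sample.

Put $b_0=\sqrt{2\log2}$, and call a copy *regular* if its matrix has $\|Gw\|\le b_0$. Copies are regular independently with probability $1/2$, and independently of $S$. All are irregular with probability at most $1/N$. Otherwise, the first regular copy has the law of $G$ conditioned on regularity and is independent of $S$. The exchangeability bound of section 7.2 and lemma 4 show that its expected risk is at most $N^{o(1)}\epsilon$. Hence

$$\mathbb E\min_i\mathcal R(P,f_{K_i,S})\le N^{-\tanh^2\Delta+o(1)}.$$

Apply the multiplicative Chernoff bound on the other half, with a union bound over the copies. Except with probability $1/N$, the selected classifier has risk at most $C(\min_i\mathcal R(P,f_{K_i,S})+\log N/N)$. This proves (a).

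*(b)* Choose $\rho'$ and $\alpha'$ with $\rho<\rho'$ and $\rho'^2<\alpha'<\min(\alpha,1)$. Use the Gaussian model with correlation $\rho'$ and $p=N^{-\alpha'}$, but give the cluster law $R_V$ and label $1$. Set

$$\tau=\frac1{16k},\qquad u_0=\frac{\tau}{pN},\qquad a=\sqrt{2\log(1/u_0)},\qquad b=-\sqrt{2\log(1/\tau)}.$$

For large $N$ we have $1+\log(1/u_0)\le H$. Fix one similarity and a background test point, and define $\kappa\ge0$, $Z_1$, $Z_2$ and $\bar Z$ as in section 7.4. We show that $\Pr(Z_2<Z_1)\le4\tau$.

First, $Z_1=\bar Z$ except with probability $Npu_0=\tau$. This settles the case $\theta_0=0$. Otherwise take $\theta,A,u$ from lemma 6. By Markov's inequality, $\bar Z\le Np\theta uH/\tau$ except with probability $\tau$.

Next put $r=8puH/\tau^2=uN^{-\alpha'+o(1)}$ and $B=\{v:R_v(A)>r\}$. If $U(B)\le\bar\Phi(b)$, then lemma 5 would give

$$r\ge\frac u2\,\bar\Phi\!\left(\frac{\rho'a-b}{\sqrt{1-\rho'^2}}\right)\ge uN^{-\rho'^2-o(1)},$$

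which is false for large $N$. So $R_V(A)>r$ with probability at least $\bar\Phi(b)\ge1-\tau$.

For such $V$, the number of sampled cluster points in $A$ is binomial with mean $m\ge Nr/2\ge4/\tau$. By Chebyshev's inequality, it is at least $m/2\ge NpuH/\tau$ except with probability $\tau$. Since $\kappa\ge0$, outside the four exceptional events we have

$$Z_2\ge Np\theta uH/\tau\ge Z_1.$$

Each classifier thus has a negative score on an expected fraction at most $1/(4k)$ of the background. By Markov's inequality and a union bound, with probability at least $1/2$ every classifier has a nonnegative score on at least half of the background. All $k$ risks are then at least $p/4$, so the expected minimum is at least $p/8$. The transfer to the sphere in section 7.5 completes the proof. ∎
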